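# Characterizing the Uncertainty Sets for Which Long-run Average Reward Robust MDPs Behave Like Finite Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (RMDPs) with polytopic uncertainty sets reduce to finite turn-based stochastic games. For other sets the long-run average theory can break down, and it is usually rescued by unichain or constant-support assumptions. We consider finite-state, $(s,a)$-rectangular models and determine exactly which compact convex sets $P$ retain each of five properties in *every* model built from $P$. The properties are: existence of a limit value when the agent has continuous actions, uniform approximability by polytopes, existence of a worst-case kernel, solvability of the optimality equations, and existence of a Blackwell optimal kernel. Each is equivalent to a geometric condition on $P$ alone.

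It follows that RMDPs with Kullback–Leibler (KL) balls always have a worst-case kernel. In contrast, every KL ball on at least three outcomes that meets the boundary of the simplex, without filling the simplex, occurs in an RMDP whose optimality equations have no solution. Finally, fix a KL ball on $d\ge3$ outcomes that is not the whole simplex and whose radius avoids finitely many critical values. A polytope that replaces it with error $\varepsilon$, in all RMDPs with rewards in $[0,1]$ that use it at $n$ states, needs $\Theta((n/\varepsilon)^{(d-2)/2})$ vertices, and this many suffice.

## 1 Introduction

**Robust Markov decision processes.** In an RMDP, the agent knows each transition distribution only up to an uncertainty set, from which an adversarial environment chooses [Nilim and El Ghaoui, 2005; Iyengar, 2005]. Many sets that come from statistics are curved. Examples are KL balls, $\chi^2$ balls, likelihood regions and ellipsoids.

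**Long-run average reward RMDPs.** Chatterjee et al. [2024] showed that long-run average RMDPs with polytopic sets reduce to finite turn-based stochastic games (TBSGs), and hence inherit their theory. They asked how this connection extends to sets such as KL balls, and suggested approximating these by polytopes. The obstacle is that a transition of arbitrarily small probability can determine the long-run average. Two sets that are close in Hausdorff distance may therefore give very different values.

**Prior work and challenges.** For compact sets, an agent with finitely many actions has an optimal pure positional policy, but a worst-case kernel need not exist [Grand-Clément et al., 2023]. Positive results hold for unichain models [Wang et al., 2023] and for sets whose members all have the same support [Meggendorfer et al., 2025]. Wang and Atia [2026] study the multichain optimality equations. For one player, these questions go back to Bather [1973] and Feinberg [1975]. Schweitzer [1985] characterized solvability of the equations through the gains and biases of all policies of a given model.

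To our knowledge, the following questions were open.

- *Approximation.* Which sets can be replaced by polytopes, with an error bound that does not depend on the surrounding model?
- *Existence.* Which sets guarantee a worst-case kernel, or a solution of the optimality equations? Do KL balls of arbitrary radius?
- *Convergence.* If both players have compact action sets, the finite-horizon averages may oscillate [Vigeral, 2013; Ziliotto, 2016]. Definability of all the data prevents this in turn-based games [Bolte et al., 2015]. Which sets prevent it against every opponent?

**Our contributions.** We answer these questions for finite-state, $(s,a)$-rectangular models with compact convex sets.

1. We give *necessary and sufficient conditions* on a set for each of five properties to hold in all models built from it (Theorem 2). We make no assumption on chain structure or definability.
2. For sets that guarantee worst-case kernels, we determine the *worst-case convergence rate of value iteration* (Theorem 3).
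3. We apply the conditions to the *standard uncertainty sets* (Theorem 4). Outside finitely many radii, norm balls, $\chi^2$ balls and likelihood regions always give solvable optimality equations. KL balls do not, although they always admit worst-case kernels.
4. For standard balls with full-support centre and non-critical radius, we find the *optimal number of vertices* of an approximating polytope, up to a factor that depends on the ball (Theorem 5).

**Related work.** Bordais et al. [2022] characterized the local interactions that guarantee optimal strategies in finite concurrent reachability games, and our local-to-global formulation is in the same spirit. An algorithm for undiscounted RMDPs with curved sets of varying support appears in [arXiv:2612.07599]. For recent polynomial-time algorithms for finite games, see Asadi et al. [2026].

We use several known ideas. These are multiplicative perturbation bounds [Solan, 2003], lexicographic limits of distributions [Blume et al., 1991], end components [de Alfaro, 1997], and nonlinear Perron–Frobenius theory [Gaubert and Gunawardena, 2004]. We also bend a value function to gain slack, as in Asadi et al. [2026]. Our oscillating game adapts the constructions of Ziliotto [2016] and Sorin and Vigeral [2015].

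## 2 Preliminaries and Models

For a finite set $D$, let $\Delta(D)$ be the simplex of distributions on $D$. For $J\subseteq D$, we regard $\Delta(J)$ as a face of $\Delta(D)$. Inequalities, infima and suprema of vectors are coordinatewise.

**Robust MDPs.** An RMDP has a finite state set $S$, finitely many actions at each state, rewards $r(s,a)\in[0,1]$, and nonempty compact convex sets $\mathcal P(s,a)\subseteq\Delta(S)$. All data may be real. In state $s$, the agent picks an action $a$ and the environment picks $p\in\mathcal P(s,a)$. The next state is drawn from $p$. Both players may use the whole history. A *chain* is an RMDP with one action per state, and we write its data as $P_s$ and $r_s$.

**Objectives.** The value is
$$\mathit{Val}(s)=\sup_{\text{agent}}\ \inf_{\text{environment}}\ \mathbb E_s\Big[\liminf_{N\to\infty}\frac1N\sum_{k<N}r(s_k,a_k)\Big].$$

A *kernel* $\delta$ selects one element of every $\mathcal P(s,a)$. Together with a pure positional agent policy $\sigma$, it induces a Markov chain. We write $g^{\sigma,\delta}$ for its *gain*, the vector of long-run averages, and put $g^\sigma=\inf_\delta g^{\sigma,\delta}$.

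A kernel is *worst-case* if $\max_\sigma g^{\sigma,\delta}=\mathit{Val}$. It is *Blackwell optimal* if it is optimal for the environment under the discounted objective for all discount factors close to $1$.

**Value iteration and optimality equations.** Put $V_0=0$ and
$$V_{N+1}(s)=\max_a\Big[r(s,a)+\min_{p\in\mathcal P(s,a)}p\cdot V_N\Big].$$
The *optimality equations* for $g,h\in\mathbb R^S$ are
$$g(s)=\max_a\min_{p\in\mathcal P(s,a)}p\cdot g,\tag{1}$$
$$g(s)+h(s)=\max_{a\in A_g(s)}\ \min_{p\in\mathcal P_g(s,a)}\big[r(s,a)+p\cdot h\big].\tag{2}$$
Here $A_g(s)$ and $\mathcal P_g(s,a)$ are the maximizers and minimizers in (1). For constant $g$, this is the usual robust Bellman equation.

**Compact games.** To model an agent with continuous actions, we use *compact games*. Each of the finitely many states $s$ has a reward $r_s\in[0,1]$ and belongs to one player. The owner picks the next distribution from a nonempty compact convex set $P_s$.

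Let $(Th)(s)$ be the maximum of $r_s+p\cdot h$ over $P_s$ at agent states, and the minimum at environment states. Put $V_N=T^N0$. In these games $\sigma$ and $\delta$ denote stationary choices of the two players.

**Problem statement.** Let $P\subseteq\Delta(D)$ be nonempty, compact and convex. We call the elements of $D$ *outcomes*. A *copy* of $P$ is its image under a map $D\to S$ that assigns a successor state to each outcome.

A model is *built from $P$* if every set of the environment is a polytope or a copy of $P$. The agent's sets in a compact game are unrestricted.

We call $P$ *approximable* if for every $\varepsilon>0$ there is a polytope $Q\subseteq\Delta(D)$ with the following property. In every RMDP, replacing one copy of $P$ by the corresponding copy of $Q$ changes no value by more than $\varepsilon$.

Our goal is to read off from $P$ how the models built from it behave.

## 3 Characterization of Uncertainty Sets

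We first recall the polytopic case. We then state the main theorem and derive its consequences.

### 3.1 Background

**Theorem 1** ([Chatterjee et al., 2024], using [Liggett and Lippman, 1969]). *If all uncertainty sets are polytopes, the RMDP has the value of the finite TBSG in which the environment chooses among their vertices. There are a pure positional policy and a kernel of vertices that are optimal from every state. The kernel can be chosen Blackwell optimal.*

The following facts about general sets are essentially known [Bierth, 1987; Renault, 2011; Grand-Clément et al., 2023]. Appendix A proves them for our definition of the value.

**Lemma 1.**

1. *In a chain, let $g=\inf_\delta g^\delta$. Then $p\cdot g\ge g(s)$ for all $p\in P_s$. Moreover, $\mathit{Val}=g$ and $V_N/N\to g$.*
2. *In an RMDP, $\mathit{Val}\ge g^\sigma$ for all $\sigma$, and $\mathit{Val}=g^\sigma$ for some $\sigma$. Moreover, $\mathit{Val}(s)\ge\min_{p\in\mathcal P(s,a)}p\cdot\mathit{Val}$ for all $s$ and $a$.*

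### 3.2 Characterization

**Intuition.** Suppose that all outcomes outside $I$ lead back to the current state. Waiting is free in the long run, so only the conditional distribution on $I$ matters. But conditioning destroys compactness: some conditional distributions can be approached only by waiting ever longer. Three of our conditions describe how harmless these missing limits are. The fourth limits what the environment gains by accepting a small probability of leaving a face.

**Formal definition.** For $I\subseteq D$, let
$$P|_I=\{p(\cdot\mid I):p\in P,\ p(I)>0\}\subseteq\Delta(I).$$
This set is convex but need not be closed. We say that $P$ is:

- *support-closed* if, for all $J\subseteq I\subseteq D$, the set $P|_I$ meets $\Delta(J)$ whenever its closure does;
- *face-dense* if, for all $J\subseteq I\subseteq D$, the set $P|_I\cap\Delta(J)$ is dense in $\overline{P|_I}\cap\Delta(J)$;
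- *attaining* if every linear function attains its infimum on every nonempty $P|_I$;
- *calm* if, whenever $c\cdot p\ge0$ on $P\cap\Delta(J)$, there is $M\ge0$ with $c\cdot p\ge-M\,p(D\setminus J)$ on $P$.

**Lemma 2** (proof in Appendix A). *Polytopes have all four properties, and each property passes to copies. Calm sets are face-dense. Face-dense sets and attaining sets are support-closed.*

**Theorem 2** (Characterization). *Let $P\subseteq\Delta(D)$ be nonempty, compact and convex.*

- **(a)** *$V_N/N$ converges in every compact game built from $P$ if and only if $P$ is support-closed. In that case both players have $\varepsilon$-optimal stationary policies.*
- **(b)** *$P$ is approximable if and only if it is face-dense.*
- **(c)** *Every RMDP built from $P$ has a worst-case kernel if and only if $P$ is attaining.*
- **(d)** *The optimality equations are solvable in every RMDP built from $P$ if and only if $P$ is attaining and calm. This is also equivalent to $V_N-N\cdot\mathit{Val}$ being bounded in every such RMDP.*
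- **(e)** *Every RMDP built from $P$ has a Blackwell optimal kernel if and only if $P$ is a polytope.*

*The positive conclusions also hold in models that mix different sets with the stated property. The counterexamples use a single copy of $P$, and those for (b)–(e) are chains.*

*Proof sketch, full proof in Appendices B–F.* For (a), we solve a restricted game on each level set of the agent's stationary guarantee. Support-closedness ensures that the environment cannot escape an unfavourable region at vanishing risk. For (b), we split a sequence of distributions into scales and approximate it multiplicatively inside one polytope. For (c) and (d), we collapse the environment's end components. Conditional distributions are then the exits from a component, and calmness bounds the advantage of leaving it slowly. Part (e) follows from a theorem of Klee. ∎

### 3.3 Discussion and Implications

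**Convergence rates.** If $P$ meets $\Delta(J)$ and $c\in\mathbb R^D$, define the *leak function*
$$\Lambda_{J,c}(t)=\min_{p\in P\cap\Delta(J)}c\cdot p\;-\min_{p\in P,\ p(D\setminus J)\le t}c\cdot p .$$
It is concave and nondecreasing, and it vanishes at $0$. The set $P$ is calm exactly when all its leak functions are $O(t)$. Every leak function of a copy of $P$ is a leak function of $P$.

**Theorem 3** (Rates, proof in Appendix E).

1. *Suppose all sets of an RMDP are attaining. Then there are a constant $K$ and a finite sum $\Lambda$ of their leak functions such that*
$$-K\big(1+N\Lambda(1/N)\big)\le V_N-N\cdot\mathit{Val}\le K .$$
2. *For every leak function $\Lambda$ of a set $P$, some chain with one copy of $P$ has a state $s$ with $N\cdot\mathit{Val}(s)-V_N(s)=\Omega(N\Lambda(1/N))$.*

**Standard uncertainty sets.** A *ball* is a nonempty set $\{p:F(p)\le\rho\}$, where $\rho<\infty$ and $F:\Delta(D)\to[0,\infty]$ is convex and continuous. The radius $\rho$ is *critical* if it is the minimum of $F$ on some face. There are fewer than $2^{|D|}$ critical radii.

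Given a centre $q\in\Delta(D)$, norm balls have $F(p)=\|p-q\|$, and likelihood regions have $F(p)=\sum_iq_i\log(q_i/p_i)$. We use the term *separable ball* for the following four families, in which $q$ has full support and $F(p)=\sum_if_i(p_i)$.

| Ball | $f_i(x)$ |
|---|---|
| KL | $x\log(x/q_i)-x+q_i$ |
| $\chi^2$ | $(x-q_i)^2/q_i$ |
| Hellinger | $(\sqrt x-\sqrt{q_i})^2$ |
| $L^\alpha$, $1<\alpha<\infty$ | $\lvert x-q_i\rvert^\alpha$ |

**Theorem 4** (Standard sets, proof in Appendix G).

1. *Balls of non-critical radius are attaining and face-dense. So are separable balls of every radius.*
2. *Norm balls, $\chi^2$ balls and likelihood regions of non-critical radius are calm.*
3. *Consider a KL or Hellinger ball with full-support centre. Let $\omega(t)=t\log(1/t)$ or $\omega(t)=\sqrt t$, respectively. If the radius is non-critical, all leak functions are $O(\omega(t))$ as $t\to0$. If $|D|\ge3$ and the ball meets the boundary of the simplex but is not the whole simplex, some leak function is $\Omega(\omega(t))$.*

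A KL ball is supported on the support of its centre, so full support is no restriction for it. Its critical radii are the numbers $-\log q(J)$. Since $e^\rho$ is irrational for rational $\rho>0$, we obtain the following.

**Corollary 1.** *Every KL ball is approximable, and every RMDP whose sets are KL balls or polytopes has a worst-case kernel. Now let $P$ be a KL ball with full-support centre $q$ on at least three outcomes.*

1. *Some RMDP built from $P$ has unsolvable optimality equations if and only if*
$$\log\frac1{1-q_{\min}}\le\rho<\log\frac1{q_{\min}} .$$
2. *If $q$ and $\rho>0$ are rational, then $V_N/N=\mathit{Val}+O(\log N/N)$ in every RMDP built from $P$. For $\rho$ in the interval above, this rate is attained.*

**Remark.** Natural sets can fail all five properties. The Hellinger ball of critical radius $2-\sqrt2$ around $(\frac12,\frac12,0)$ is $\{p:\sqrt{p_1}+\sqrt{p_2}\ge1\}$. It contains $((1-t)^2,t^2,2t(1-t))$, whose conditional on $\{2,3\}$ tends to the point mass at $3$ as $t\to0$. But $p_2=0$ forces $p_1=1$. Hence this ball is not support-closed.

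## 4 Reducing Non-polytopic RMDPs to Finite Games

We now quantify the approximation suggested by Chatterjee et al. [2024].

**Outline.** Call $p$ and $p'$ *$\eta$-close* if $e^{-\eta}p\le p'\le e^\eta p$. An *$\eta$-core* of $P$ is a polytope $Q\subseteq P$ that contains an $\eta$-close point for every $p\in P$. We replace each set by a core and apply Theorem 1.

**Lemma 3** (proof in Appendix C). *Replace uncertainty sets at no more than $n$ states by $\eta$-cores. Then each value increases by an amount in $[0,2n\eta]$. Every optimal pure positional policy of the new RMDP is $2n\eta$-optimal in the original one.*

For separable balls, a core is obtained by interpolating each $f_i$ linearly on a graded mesh. This construction has optimal size.

**Theorem 5** (Size, proof in Appendix H). *Let $P\ne\Delta(D)$ be a separable ball of non-critical radius on $d\ge3$ outcomes. Let $n\ge1$ and $0<\varepsilon\le1/4$. Consider polytopes that can replace copies of $P$ at up to $n$ states, with error at most $\varepsilon$, in every RMDP. The least number of vertices of such a polytope is*
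$$\Theta\big((n/\varepsilon)^{(d-2)/2}\big),$$
*with constants that depend only on $P$.*

In particular, the bound does not depend on mixing times or on the other transition probabilities of the model.

**Concluding remarks.** Five basic properties of polytopic RMDPs are governed by the geometry of the individual uncertainty sets. Our conditions are necessary for guarantees that cover all models built from a set. A particular model may behave well even when its sets fail them. Corresponding characterizations for $s$-rectangular uncertainty remain open.

## References

- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 1989.
- A. Asadi, K. Chatterjee, R. Ibsen-Jensen and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
- J. Bather. Optimal decision procedures for finite Markov chains, I–III. *Adv. Appl. Probab.*, 1973.
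- K.-J. Bierth. An expected average reward criterion. *Stochastic Process. Appl.*, 1987.
- L. Blume, A. Brandenburger and E. Dekel. Lexicographic probabilities and equilibrium refinements. *Econometrica*, 1991.
- J. Bolte, S. Gaubert and G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.*, 2015.
- B. Bordais, P. Bouyer and S. Le Roux. Optimal strategies in concurrent reachability games. *CSL*, 2022.
- E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný and Đ. Žikelić. Solving long-run average reward robust MDPs via stochastic games. *IJCAI*, 2024.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.
- E. Feinberg. On controlled finite state Markov processes with compact control sets. *Theory Probab. Appl.*, 1975.
- S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. AMS*, 2004.
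- J. Grand-Clément, M. Petrik and N. Vieille. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- V. Klee. Some characterizations of convex polyhedra. *Acta Math.*, 1959.
- T. Liggett and S. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Review*, 1969.
- T. Meggendorfer, M. Weininger and P. Wienhöft. Solving robust Markov decision processes: Generic, reliable, efficient. *AAAI*, 2025.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J. Renault. Uniform value in dynamic programming. *J. Eur. Math. Soc.*, 2011.
- P. Schweitzer. On undiscounted Markovian decision processes with compact action spaces. *RAIRO Oper. Res.*, 1985.
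- E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.
- S. Sorin and G. Vigeral. Reversibility and oscillations in zero-sum discounted stochastic games. *J. Dyn. Games*, 2015.
- G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dyn. Games Appl.*, 2013.
- Y. Wang and G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
- Y. Wang, A. Velasquez, G. Atia, A. Prater-Bennette and S. Zou. Robust average-reward Markov decision processes. *AAAI*, 2023.
- B. Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim vₙ. *Ann. Probab.*, 2016.
- Solving undiscounted robust MDPs with general uncertainty sets. arXiv:2612.07599, 2026.

# Appendix

We use three standard facts about a finite Markov chain with matrix $\delta$.

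- Its gain $v$ satisfies $\delta v=v$.
- If $\delta f\ge f$ or $\delta f\le f$, then $f$ is constant on each recurrent class.
- If $r+\delta h\ge\lambda+h$ on a recurrent class, its gain is at least $\lambda$. The same holds with both inequalities reversed.

## A Proofs of Lemmas 1 and 2

**Lemma 1.1.** Fix $p\in P_s$. Restrict the sets to polytopes that contain $p$ and, for every initial state, the rows of a $1/m$-optimal kernel. The value $g_m$ of this finite MDP satisfies $g\le g_m\le g+1/m$ and $p\cdot g_m\ge g_m(s)$. Hence $p\cdot g\ge g(s)$. So $g(s_k)$ is a bounded submartingale under every environment policy.

If a distribution $x$ is stationary for some kernel $\delta$, then
$$x\cdot r=x\cdot g^\delta\ge x\cdot g.\tag{3}$$

Take an optimal policy for horizon $N$, and let $x_N$ be its expected state frequencies. Let $\delta_N(s)$ be the weighted average of its choices at $s$, which lies in $P_s$ by convexity. Then $x_N\delta_N-x_N\to0$. By compactness, every limit point of $x_N$ satisfies (3). Since $x_N\cdot g\ge g(s_0)$, we get $\liminf V_N/N\ge g$. Also $\limsup V_N/N\le g^\delta$ for every $\delta$, so $V_N/N\to g$.

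Now fix any policy, and define $x_N$ and $\delta_N$ by empirical averages along the play. The martingale law of large numbers gives $x_N\delta_N-x_N\to0$ almost surely. By (3), the payoff is almost surely at least $\lim_kg(s_k)$, whose expectation is at least $g(s_0)$. Hence $\mathit{Val}=g$.

**Lemma 1.2.** Part 1 gives $\mathit{Val}\ge g^\sigma$. Restrict the sets to polytopes that contain a $1/m$-optimal kernel for every $\sigma$ and every initial state. By Theorem 1, the resulting value satisfies
$$\mathit{Val}\le\mathit{Val}_m\le g^{\sigma_m}+1/m$$
for some $\sigma_m$. Some $\sigma$ occurs infinitely often, so $\mathit{Val}=g^\sigma=\lim_m\mathit{Val}_m$. The last inequality of the lemma holds for $\mathit{Val}_m$ and passes to the limit. ∎

**Lemma 2.** For a polytope, $P|_I$ is the convex hull of the conditionals of the vertices that charge $I$. It is therefore compact, which gives the first three properties. Calmness need only be checked at the finitely many vertices.

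For a copy under $f$, conditioning on $I$ gives the image of $P|_{f^{-1}(I)}$. Preimages of faces are faces, and closure commutes with linear images of bounded sets. So all four properties pass to copies.

Face-dense sets are clearly support-closed. For attaining sets, minimize $u(I\setminus J)$ over $u\in P|_I$.

Finally, let $P$ be calm. Suppose that some $u^*\in\overline{P|_I}\cap\Delta(J)$ is not in the closure of $P|_I\cap\Delta(J)$. By separation, some $c$ supported on $J$ has $c\cdot u^*<0$ and is nonnegative on $P|_I\cap\Delta(J)$. Then $c\cdot p\ge0$ whenever $p\in P$ and $p(I\setminus J)=0$. Calmness gives $c\cdot p\ge-Mp(I\setminus J)$ on $P$. Dividing by $p(I)$ and taking limits gives $c\cdot u^*\ge0$, a contradiction. ∎

## B Proof of Theorem 2(a)

**Lemma 4.** *Every compact game admits a number $\lambda$, a nonempty set $R\subseteq S$ and a vector $h\in\mathbb R^R$ with the following properties.*

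1. *For every $\varepsilon>0$, some $h'\in\mathbb R^S$ satisfies $Th'\le h'+\lambda+\varepsilon$.*
2. *Let $s\in R$. The conditions $p(R)=1$ and $r_s+p\cdot h\ge\lambda+h(s)$ hold for some $p\in P_s$ if the agent owns $s$, and for all $p\in P_s$ otherwise.*
3. *If $R=S$, then $Th=\lambda+h$.*

*Proof.* For $\gamma\in(0,1)$, let $u_\gamma$ be the fixed point of the contraction $u\mapsto T(\gamma u)$. Put $h_\gamma=\gamma(u_\gamma-\max u_\gamma)\le0$. Then
$$Th_\gamma=h_\gamma+(1-\gamma)u_\gamma .$$
Along some sequence $\gamma\to1$, we have $(1-\gamma)\max u_\gamma\to\lambda$ and $h_\gamma\to h\in[-\infty,0]^S$. This gives property 1.

Let $R=\{h>-\infty\}$, which is nonempty because $\max h=0$. On $R$ we have $Th_\gamma\to\lambda+h$, which gives property 3. At an environment state of $R$, pass to the limit in $r_s+p\cdot h_\gamma\ge Th_\gamma(s)$ for each fixed $p$. At an agent state of $R$, take a limit of maximizers and use $h_\gamma\le0$. This gives property 2. ∎

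In Steps 1–3, all sets of the environment are support-closed.

**Step 1: The agent's guarantee.** Let $w=\sup_\sigma g^\sigma$. Restrict the agent to finitely many distributions that include, for every initial state, those of a policy within $1/m$ of $w$. This gives an RMDP. Lemma 1.2 yields a policy $\sigma_m$ with
$$w-1/m\le g^{\sigma_m}\le w .$$
Any given distribution can be added to the restriction. So the last inequality of Lemma 1.2 gives, in the limit,
$$p\cdot w\le w(s)\quad\text{for all }p\in P_s\text{ at agent states, and for some }p\in P_s\text{ at environment states.}\tag{4}$$

**Step 2: Level games.** Fix a nonempty level set $C=\{w=x\}$. Call an environment state $s\in C$ a *gate* if
$$\inf\{u\cdot w:u\in P_s|_{S\setminus C}\}\le x,$$
where $\inf\emptyset=\infty$. By (4), every other environment state in $C$ has $P_s\cap\Delta(C)\neq\emptyset$.

Define a compact game on $C$ as follows. Gates, and agent states with $P_s\cap\Delta(C)=\emptyset$, become absorbing with reward $0$. All other states keep their rewards and use $P_s\cap\Delta(C)$. Apply Lemma 4 to this *level game*. We claim that $\lambda\le x$.

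Suppose that $\lambda>x$. Then $R$ contains none of the states that were made absorbing.

Let $s\in R$ be an environment state. By Lemma 4.2, no element of $P_s|_{S\setminus R}$ is supported in $C$. By support-closedness, the same holds for the closure of this set. Hence $u(S\setminus C)$ is bounded away from zero on it. Since $s$ is not a gate, there is $\kappa\in(0,\lambda-x]$ such that
$$u\cdot w\ge x+\kappa\quad\text{for all environment states }s\in R\text{ and all }u\in P_s|_{S\setminus R}.\tag{5}$$

Choose $m\ge2/\kappa$. Let $\sigma$ use the distributions from Lemma 4.2 on $R$, and follow $\sigma_m$ elsewhere. Fix any $\delta$, and put $v=g^{\sigma,\delta}$ and $a=\min_Rv$.

The function $g^{\sigma_m}-v$ is subharmonic outside $R$, by Lemma 1.1. It is nonpositive on every recurrent class that avoids $R$, because such a class is also recurrent under $(\sigma_m,\delta)$. On $R$ it is at most $x-a$. The maximum principle therefore gives
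$$v\ge w-\kappa/2-\max(0,x-a).\tag{6}$$

There are two cases.

- Some $s\in R$ with $v(s)=a$ leaves $R$ with positive probability. Then $s$ is an environment state. Let $u=\delta(s)(\cdot\mid S\setminus R)$. Since $v$ is harmonic, (5) and (6) give
$$a\ge u\cdot v\ge x+\kappa/2-\max(0,x-a).$$
This is impossible if $a\le x$, so $a\ge x+\kappa/2$.
- No such state leaves $R$. Then these states form a closed set, which contains a recurrent class. Lemma 4.2 gives $a\ge\lambda\ge x+\kappa$.

Thus $g^\sigma\ge x+\kappa/2$ on $R$. This contradicts $w=x$ on $R$ and proves the claim.

**Step 3: A good kernel.** Let $b$ be the smallest gap between distinct values of $w$, with $b=1$ if $w$ is constant. Fix $\beta\in(0,\frac12)$ and put $\varepsilon=\beta b^2/2$. Define $\delta$ on each level set $C=\{w=x\}$ as follows.

- At a gate, choose $p$ with $p(S\setminus C)>0$ and $p(\cdot\mid S\setminus C)\cdot w\le x+\varepsilon$.
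- At any other environment state, minimize $p\cdot h'$ over $P_s\cap\Delta(C)$. Here $h'$ is given by Lemma 4.1 for the level game.

Fix any $\sigma$. Let $p$ be the row of $(\sigma,\delta)$ at $s\in C$, and let $t=p(S\setminus C)$. By (4) and the choice of $\delta$, we have $p\cdot w-x\le\varepsilon t$. For $\psi(y)=y-\beta y^2$, this gives
$$p\cdot\psi(w)-\psi(x)=\psi'(x)(p\cdot w-x)-\beta\,p\cdot(w-x)^2\le\varepsilon t-\beta b^2t=-\varepsilon t .$$

So $\psi(w)$ is superharmonic, and $t=0$ on every recurrent class. Each recurrent class therefore lies in one level set and contains no gate. Its rows belong to the level game, so its gain is at most $x+\varepsilon$ by Step 2.

Let $\Pi$ be the Cesàro limit matrix of $(\sigma,\delta)$. Then
$$g^{\sigma,\delta}\le\Pi w+\varepsilon\le\Pi\psi(w)+\beta+\varepsilon\le w+\beta+\varepsilon .$$

Apply Lemma 1.1 to the chain obtained by fixing $\sigma_m$. Apply it also, with rewards $1-r$, to the chain obtained by fixing $\delta$. This shows that $\sigma_m$ and $\delta$ are nearly optimal against all policies, and that
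$$w-1/m\le\liminf V_N/N\le\limsup V_N/N\le w+\beta+\varepsilon .$$
Letting $m\to\infty$ and $\beta\to0$ proves sufficiency.

**Step 4: Necessity.** Suppose that $\overline{P|_I}$ meets $\Delta(J)$ but $P|_I$ does not. Then the *risk* $p(I\setminus J)/p(I)$ is positive whenever it is defined, but can be arbitrarily small.

We use absorbing states $\top$ and $\bot$, with rewards $1$ and $0$, and two further states.

- The environment state $s$ has reward $1$ and uses $P$. Outcomes outside $I$ lead to $s$, those in $J$ lead to $s'$, and those in $I\setminus J$ lead to $\top$.
- The agent state $s'$ has reward $0$. The action $a(\tau,\theta)$ moves to $s$ with probability $\tau(1-\theta)$, moves to $\bot$ with probability $\tau\theta$, and otherwise stays. The action $a(0,0)$ is called *stay*.

Suppose the agent has *stay* and finitely many actions with $\theta\ge\theta_0>0$. A kernel of risk $\zeta$ holds the gain from $s$ to at most $\zeta/\theta_0$. So $V_N(s)/N\to0$.

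Suppose instead that the agent has only $a(\tau,0)$, with $\tau>0$. Then every kernel has gain $1$ from $s$. So $V_N(s)/N\to1$ by Lemma 1.1.

We now choose actions $a(\tau_k,\theta_k)$ inductively, with $\tau_k$ decreasing.

1. Choose $N_k\ge k$ such that $V_{N_k}(s)\le N_k/8$ when the agent has *stay* and the first $k-1$ actions.
2. Choose $0<\tau_k\le1/(8N_k)$.
3. Choose $N_k'\ge k$ such that $V_{N_k'}(s)>3N_k'/4$ with the single action $a(\tau_k,0)$. By continuity, this remains true with $a(\tau_k,\theta_k)$ for some $\theta_k>0$.

Give the agent the closed convex hull of all these actions and *stay*. Then $V_{N_k'}(s)>3N_k'/4$. On the other hand, every action of index at least $k$ is within total variation distance $\tau_k$ of *stay*. Hence
$$V_{N_k}(s)\le N_k/8+\tau_kN_k^2\le N_k/4 .$$
So $V_N(s)/N$ does not converge. ∎

## C Proofs of Lemma 3 and Theorem 2(b)

**Step 1: Proof of Lemma 3.** We use the Markov chain tree theorem [Anantharam and Tsoucas, 1989]. It writes each entry of the Cesàro limit matrix as a ratio of two sums of weights of spanning forests. The forests depend only on the transition graph. Each weight is a product of transition probabilities, with at most one factor from each row.

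Suppose two matrices differ in at most $n$ rows, and these rows are $\eta$-close. Their limit matrices then satisfy $\Pi'\ge e^{-2n\eta}\Pi$. So their gains differ by at most $1-e^{-2n\eta}\le2n\eta$.

Passing to cores therefore raises every $g^\sigma$ by an amount in $[0,2n\eta]$. Lemma 1.2 completes the proof. Note also that a copy of an $\eta$-core is an $\eta$-core of the copy.

**Step 2: Face-dense sets have cores.** Fix $\eta>0$. Choose a countable set $X\subseteq P$ that is dense in $\{p\in P:\operatorname{supp}p=E\}$ for every $E\subseteq D$. Let $Q_k$ be the convex hull of its first $k$ points.

Suppose that no $Q_k$ is an $\eta$-core. Choose $p_k\in P$ with no $\eta$-close point in $Q_k$. Pass to a subsequence with constant support along which all the following limits exist. Put $I_0=D$ and, as long as $p_k(I_j)>0$, put
$$u_j=\lim_kp_k(\cdot\mid I_j),\qquad J_j=\operatorname{supp}u_j,\qquad I_{j+1}=I_j\setminus J_j .$$
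The process stops with $p_k(I_{m+1})=0$ for some $m$. By construction, $p_k(I_{j+1})=o(p_k(I_j))$.

By face-density, there is $x_j\in X$ such that $x_j(\cdot\mid I_j)$ is $\eta/4$-close to $u_j$. In particular, $x_j$ vanishes on $I_{j+1}$. Put
$$y_k=\sum_{j=0}^m\frac{p_k(I_j)}{x_j(I_j)}\,x_j .$$

Consider a coordinate $i\in J_j$. The terms of index below $j$ vanish at $i$, and those of index above $j$ are $o(p_k(I_j))$. Term $j$ is within a factor $e^{\eta/4}$ of $p_k(I_j)u_j(i)$, which is $(1+o(1))p_k(i)$. On $I_{m+1}$, both $y_k$ and $p_k$ vanish.

So for large $k$, the vector $y_k$ is within a factor $e^{\eta/2}$ of $p_k$ in every coordinate. Its normalization is $\eta$-close to $p_k$ and lies in $\operatorname{conv}(x_0,\dots,x_m)\subseteq Q_k$. This is a contradiction. By Lemma 3, $P$ is approximable.

**Step 3: Necessity.** Suppose that face-density fails at $u^*\in\overline{P|_I}\cap\Delta(J)$. For $c\in[0,1]^J$ and a set $Q$, put
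$$\mu(Q)=\inf\big(\{1\}\cup\{c\cdot u:u\in Q|_I\cap\Delta(J)\}\big).$$
By separation and rescaling, we can choose $c$ with $c\cdot u^*<\mu(P)$. If $P|_I\cap\Delta(J)$ is empty, take $c=0$.

We define two chains for each $\theta\in(0,1)$. In both, the state $s$ has reward $1$ and carries the uncertainty set. Outcomes outside $I$ lead to $s$, and outcomes in $I\setminus J$ lead to an absorbing state of reward $1$. Each $i\in J$ leads to its own state.

- In $\mathcal A_\theta$, state $i$ moves with probability $\theta$ to an absorbing state of reward $c_i$, and otherwise returns to $s$. The gain of $p$ is $1$ if $p(I)=0$. Otherwise it is
$$\frac{p(I\setminus J)+\theta\sum_{i\in J}c_ip_i}{p(I\setminus J)+\theta p(J)} .$$
- In $\mathcal B_\theta$, state $i$ has reward $c_i$, returns to $s$ with probability $\theta$, and otherwise stays. The gain of $p$ is $1$ if $p(I\setminus J)>0$. Otherwise it is
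$$\frac{\theta+\sum_{i\in J}c_ip_i}{\theta+p(J)} .$$

The first ratio is a continuous function of $p(\cdot\mid I)$. So with the set $P$, the value of $\mathcal A_\theta$ at $s$ is at most $c\cdot u^*$. The value of $\mathcal B_\theta$ at $s$ is at least $\mu(P)$.

With a polytope $Q$, both values are minima over its finitely many vertices, and both tend to $\mu(Q)$ as $\theta\to0$. Hence every polytope has worst-case error at least $(\mu(P)-c\cdot u^*)/2>0$. ∎

## D Proof of Theorem 2(c)

In Steps 1–3 we consider a chain with attaining sets and value $g$.

**Step 1: Blocks and exits.** A nonempty set $B\subseteq S$ is an *end component* if $P_s\cap\Delta(B)\ne\emptyset$ for all $s\in B$, and the supports of these distributions make $B$ strongly connected. The union of two overlapping end components is an end component. So $S$ splits into *blocks*: the maximal end components and the remaining singletons.

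Let $B$ be a maximal end component. By convexity, it has an irreducible internal kernel, so $g$ is constant on $B$. Apply Lemma 4 to the sets $P_s\cap\Delta(B)$. Strong connectivity forces $R=B$, and we obtain the equation of Bather [1973]:
$$\lambda_B+h(s)=r_s+\min_{p\in P_s\cap\Delta(B)}p\cdot h\qquad(s\in B).\tag{7}$$
For the other blocks, put $\lambda_B=\infty$ and $h=0$.

An *exit* of a block $B$ is an element of $P_s|_{S\setminus B}$ with $s\in B$. We need the following fact.

> $(*)$ Every nonempty union $W$ of blocks contains a block that has no exit supported in $W$.

Otherwise, choose such an exit for each block of $W$, and take a bottom strongly connected component of the resulting graph on blocks. It contains at least two blocks, and their union is an end component. This contradicts maximality.

**Step 2: The value of a block.** We claim that $g(B)=\mu_B$, where
$$\mu_B=\min\Big(\lambda_B,\ \inf_{u\text{ exit of }B}u\cdot g\Big).$$
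The minimizers in (7) show that $g(B)\le\lambda_B$. Lemma 1.1 gives $g(B)\le u\cdot g$ for every exit $u$.

Conversely, let $v\ge g$ be the gain of some kernel, and suppose that $\min_Bv<\mu_B$. Every exit has $u\cdot v\ge\mu_B$. Since $v$ is harmonic, the minimizers of $v$ in $B$ form a closed set. This set contains a recurrent class, so $B$ is an end component. By (7), the class has gain at least $\lambda_B\ge\mu_B$, a contradiction.

**Step 3: An optimal kernel.** Call $B$ *final* if $g(B)=\lambda_B$. On final blocks, use the minimizers in (7).

On any other block, the attaining property gives $s_B\in B$ and $p_B\in P_{s_B}$ whose exit $u_B$ satisfies $u_B\cdot g=g(B)$. Use $p_B$ at $s_B$, and the irreducible internal kernel on the rest of $B$. The resulting kernel $\delta$ satisfies $\delta g=g$.

Final blocks are closed under $\delta$. Suppose that a recurrent class avoids them. It then contains $s_B$ for every block $B$ that it meets, so the union of these blocks violates $(*)$. Thus every recurrent class lies in a final block, where its gain equals $g$. Together with $\delta g=g$, this gives $g^\delta=g$.

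**Step 4: From chains to RMDPs.** For every $\sigma$, choose a kernel that attains $g^\sigma$. Restrict the RMDP to the polytopes spanned by these finitely many kernels. This preserves every $g^\sigma$, and hence the value. Theorem 1 now provides a worst-case kernel.

**Step 5: Necessity.** Suppose that $c$ does not attain its infimum $\mu$ on a nonempty set $P|_I$. Rescale so that $c\in[0,\frac12]^I$. In the chain $\mathcal E$, the state $s$ has reward $1$ and uses $P$. Outcomes outside $I$ lead to $s$, and each $i\in I$ leads to an absorbing state of reward $c_i$.

The gain of $p$ is $c\cdot p(\cdot\mid I)$ if $p(I)>0$, and $1$ otherwise. So the value at $s$ is $\mu$, and no kernel attains it. ∎

## E Proofs of Theorem 3 and Theorem 2(d)

**Step 1: Proof of Theorem 3.1.** Fixing a worst-case kernel gives a finite MDP with optimal gain $\mathit{Val}$. In a finite MDP, the $N$-step value differs from $N$ times the optimal gain by $O(1)$ [Puterman, 1994, Section 9.4]. This proves the upper bound.

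For the lower bound, fix $\sigma$ with $g^\sigma=\mathit{Val}$, and use the notation of Appendix D for the resulting chain.

By repeated use of $(*)$, order the blocks as $B_1,\dots,B_m$ so that no exit of $B_j$ is supported in $B_j\cup\dots\cup B_m$. Attaining sets are support-closed. So there is $\kappa\in(0,1]$ such that every exit of every $B_j$ gives mass at least $\kappa$ to earlier blocks.

Put $\varphi=(2/\kappa)^{m-j}$ on $B_j$. Every exit $u$ of $B_j$ satisfies $u\cdot\varphi\ge2\varphi(B_j)\ge\varphi(B_j)+1$. For $s$ in a block $B$ and $p\in P_s$, write $t=p(S\setminus B)$. Then
$$p\cdot\varphi\ge\varphi(s)+t .$$
So under every environment policy, the successive leaving probabilities satisfy $\mathbb E\sum_kt_k\le L$, where $L=\max\varphi\ge1$.

Let $\Lambda$ be the sum, over all states $s$ in maximal end components $B$, of the leak functions $\Lambda_{B,h}$ of $P_s$. At such states, (7) gives
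$$r_s+p\cdot h-h(s)\ge\lambda_B-\Lambda(t)\ge g(s)-\Lambda(t).$$
At the other states, $t$ is bounded away from zero by compactness. Hence there is $K'\ge0$ such that, at every state,
$$r_s+p\cdot h-h(s)\ge g(s)-\Lambda(t)-K't .$$

Sum this over $N$ steps. Using $\mathbb E\,g(s_k)\ge g(s_0)$ and Jensen's inequality, we get
$$V_N\ge Ng-2\|h\|_\infty-K'L-N\Lambda(L/N).$$
Concavity gives $\Lambda(L/N)\le L\Lambda(1/N)$, which completes the proof.

**Step 2: Proof of Theorem 3.2.** Let $\Lambda=\Lambda_{J,c}$. Rescale so that $c\in[0,1]^D$, and let $\mu=\min_{P\cap\Delta(J)}c\cdot p$.

In the chain $\mathcal L$, the state $s$ has reward $\mu$ and uses $P$ to move to a state $i\in D$ of reward $c_i$. States in $J$ return to $s$. The others move to an absorbing state $z$ of reward $\mu$.

A kernel $p$ has gain $\mu$ from $s$ if $p(D\setminus J)>0$, and $(\mu+c\cdot p)/2$ otherwise. So $\mathit{Val}(s)=\mu$.

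Choose $p$ with $p(D\setminus J)\le1/N$ and $c\cdot p=\mu-\Lambda(1/N)$. Each of the first $\lfloor N/2\rfloor$ visits to $s$ occurs with probability at least $1/2$. Hence
$$V_N(s)\le N\mu-\tfrac12\lfloor N/2\rfloor\Lambda(1/N).$$

**Step 3: Bounded deviation gives a solution.** By Step 1, attaining calm sets make $h_N=V_N-Ng$ bounded, where $g=\mathit{Val}$. We show that boundedness implies solvability in any RMDP. We have
$$g(s)+h_{N+1}(s)=\max_a\min_{p\in\mathcal P(s,a)}\big[r(s,a)+p\cdot h_N+N(p\cdot g-g(s))\big].\tag{8}$$
Dividing by $N$ and taking limits gives (1).

Let $(Uh)(s)$ be the right side of (2) minus $g(s)$. For a fixed vector $h$ in place of $h_N$, compactness shows that the right side of (8) tends to $g(s)+(Uh)(s)$. All these maps are $1$-Lipschitz in $h$, so the convergence is uniform on bounded sets. Thus $h_{N+1}=Uh_N+o(1)$.

The map $U$ is monotone and commutes with adding constants. So $h^-=\limsup h_N$ satisfies $h^-\le Uh^-$. Likewise, $h^+=\liminf h_N+M$ satisfies $h^+\ge Uh^+$. Take $M$ so large that $h^-\le h^+$. The Knaster–Tarski theorem gives a fixed point of $U$ in $[h^-,h^+]$, which solves (2).

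**Step 4: Solvability forces both conditions.** Suppose the equations are solvable in every RMDP built from $P$.

If $P$ is not attaining, consider the chain $\mathcal E$ of Appendix D. The absorbing states have $g(i)=c_i$, so (1) at $s$ reads
$$\min_{p\in P}\sum_{i\in I}p_i(c_i-g(s))=0 .$$
Hence $g(s)\le\mu\le\frac12$. Since $\mu$ is not attained, every minimizer has $p(I)=0$. Then (2) gives $g(s)=1$, a contradiction.

For calmness, consider the chain $\mathcal L$. We may assume $P\not\subseteq\Delta(J)$, since otherwise $\Lambda=0$. Any solution has $g=\mu$ on $z$ and on $D\setminus J$, and $g=g(s)$ on $J$. Equation (1) at $s$ excludes $g(s)>\mu$. If $g(s)<\mu$, the minimizers in (1) form $P\cap\Delta(J)$, and (2) gives $2g(s)=2\mu$, a contradiction.

So $g\equiv\mu$, and (2) becomes
$$\min_{p\in P}\big[c\cdot p-\mu+p(D\setminus J)\,(h(z)-h(s))\big]=0 .$$
Therefore $\Lambda_{J,c}(t)\le|h(z)-h(s)|\,t$, and $P$ is calm. ∎

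## F Proof of Theorem 2(e)

Sufficiency is Theorem 1. For necessity, fix $c,c'\in[0,1]^D$. Consider the chain in which outcome $i$ earns $c_i'$ once and then $c_i$ forever. With discount factor $\gamma$, the environment minimizes $p\cdot(c+\tau c')$, where $\tau=(1-\gamma)/\gamma$.

A Blackwell optimal kernel makes $\tau\mapsto\min_{p\in P}p\cdot(c+\tau c')$ affine on some interval $[0,\tau_0]$. By rescaling, this holds for all real vectors $c$ and $c'$.

On any plane of objectives, the support function of $P$ is therefore linear on a sector on each side of every direction. By compactness of the circle, it is piecewise linear. So every planar projection of $P$ is a polygon. A bounded convex set with this property is a polytope [Klee, 1959]. ∎

## G Proof of Theorem 4

**Part 1.** It suffices to show that every $P|_I$ is compact. If $p(I)>0$ throughout $P$, then $P|_I$ is a continuous image of $P$. Otherwise $P$ meets $\Delta(D\setminus I)$, and we show that every $u\in\Delta(I)$ lies in $P|_I$.

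If $\rho$ is non-critical, some $z\in\Delta(D\setminus I)$ has $F(z)<\rho$. By continuity, $(1-t)z+tu\in P$ for small $t>0$.

For a separable ball, take any $z\in P\cap\Delta(D\setminus I)$ and put $t=q_{\min}$. We have $\sum_{i\notin I}(z_i-q_i)=q(I)\ge t$. So we can remove total mass $t$ from coordinates with $z_i>q_i$, without going below $q_i$, and place $tu$ on $I$. Every changed coordinate moves towards $q_i$, where $f_i$ is minimal. The new distribution therefore lies in $P$, and its conditional on $I$ is $u$.

**Part 2 and the upper bound in part 3.** Let $\rho$ be non-critical, and let $P$ meet $\Delta(J)$. Choose $z\in\Delta(J)$ with $F(z)=\rho-\kappa<\rho$. Put
$$e(t)=\sup\{F(p')-F(p):p\in P,\ p'\in\Delta(D),\ \|p-p'\|_1\le2t\}.$$

Let $t$ be small, and let $p\in P$ have $p(D\setminus J)\le t$. Then $\bar p=p(\cdot\mid J)$ satisfies $\|p-\bar p\|_1\le2t$, so $F(\bar p)\le\rho+e(t)$. With $\theta=e(t)/(e(t)+\kappa)$, convexity puts $(1-\theta)\bar p+\theta z$ in $P\cap\Delta(J)$. Hence $\Lambda_{J,c}(t)=O(t+e(t))$.

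For norms, $\chi^2$ and likelihood, $F$ is Lipschitz near $P$, so $e(t)=O(t)$. For KL and Hellinger, the moduli of continuity of $x\log x$ and $\sqrt x$ give $e(t)=O(\omega(t))$.

**The lower bound in part 3.** Some proper face $\Delta(J)$ meets $P$ without being contained in it. Otherwise $P$ would contain a vertex of the simplex, then every edge at that vertex (as $|D|\ge3$), and hence the whole simplex.

By Jensen's inequality, $q(\cdot\mid J)$ minimizes $F$ on $\Delta(J)$, so it lies in $P$. Let $z$ be the last point of $P$ on a segment from $q(\cdot\mid J)$ to a point of $\Delta(J)\setminus P$. Then $z$ has support $J$. By the supporting hyperplane theorem, some nonconstant $c\in\mathbb R^J$ is minimized over $P\cap\Delta(J)$ at $z$. Extend $c$ by zeros.

Choose $y\in\mathbb R^J$ with $\sum_jy_j=0$ and $c\cdot y=-1$. Fix $i\notin J$, with point mass $e_i$, and put
$$p_t=(1-t)z+te_i+\kappa\,\omega(t)\,y .$$
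For small $t$, this is a distribution.

Compared with $z$, coordinate $i$ lowers $F$ by $\Omega(\omega(t))$. The coordinates in $J$ change $F$ by $O(t+\kappa\omega(t))$, because each $f_j$ is smooth near $z_j>0$. So for a small fixed $\kappa>0$, we have $p_t\in P$ for all small $t$. Hence $\Lambda_{J,c}(t)\ge\kappa\omega(t)-O(t)$. ∎

## H Proof of Theorem 5

All constants below depend only on $P$.

**Step 1: Construction.** Each $f_i$ satisfies $f_i''(x)=O(|x-a_i|^{-3/2})$, where $a_i=q_i$ for $L^\alpha$ balls and $a_i=0$ otherwise. Let $\tilde f_i\ge f_i$ interpolate $f_i$ linearly at $0$, at $1$, and at the points $a_i\pm(j/k)^4$ that lie in $[0,1]$, for $0\le j\le k$.

For $j\ge1$, the $j$-th interval from $a_i$ has length $O(j^3/k^4)$, and $f_i''=O(k^6/j^6)$ on it. So the interpolation error there is $O(k^{-2})$. On the intervals adjacent to $a_i$, we have $|f_i'|=O(|x-a_i|^{-1/2})$, which gives the same bound.

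Hence, for some $\zeta=O(k^{-2})$, the polytope $Q=\{p\in\Delta(D):\sum_i\tilde f_i(p_i)\le\rho\}$ satisfies
$$\{F\le\rho-\zeta\}\subseteq Q\subseteq P .$$

A vertex of $Q$ has at most two coordinates off the mesh. With three, we could move in both directions along a line that preserves $\sum_ip_i$ and $\sum_i\tilde f_i(p_i)$. Fixing $d-2$ coordinates determines a line, and a line contains at most two vertices. So $Q$ has $O(k^{d-2})$ vertices.

**Step 2: $Q$ is a core.** By compactness, there is $t_0>0$ such that $p(D\setminus J)>dt_0$ on $P$ whenever $P$ misses $\Delta(J)$. Since $\rho$ is non-critical, there is $\kappa>0$ such that every face $\Delta(J)$ that meets $P$ contains a point $z_J$ with $F(z_J)\le\rho-\kappa$.

Given $p\in P$, put $J=\{i:p_i\ge t_0\}$. Then $P$ meets $\Delta(J)$. For large $k$, let $\theta=\zeta/\kappa<1/2$ and $p'=(1-\theta)p+\theta z_J$. Then $F(p')\le\rho-\zeta$, so $p'\in Q$. Moreover,
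$$(1-\theta)p\le p'\le(1+\theta/t_0)p .$$
Thus $Q$ is an $O(k^{-2})$-core. Taking $k=\Theta(\sqrt{n/\varepsilon})$ in Lemma 3 proves the upper bound.

**Step 3: Few vertices force a large distance.** This is the classical cap argument, as in Bronshtein and Ivanov [1975]. Since $\rho>0$ and $P\ne\Delta(D)$, the surface $\{F=\rho\}$ has a compact $(d-2)$-dimensional patch on which no coordinate equals $0$ or $q_i$. Near this patch, $F$ is smooth with positive definite Hessian. By convexity, there is $\kappa'>0$ such that, for $x$ in the patch and all $y\in\Delta(D)$,
$$F(y)\ge F(x)+\nabla F(x)\cdot(y-x)+\kappa'\|y-x\|^2 .$$

Let $Q\subseteq\Delta(D)$ be any polytope with $\nu$ vertices, at Hausdorff distance $\xi$ from $P$. A vertex of $Q$ that maximizes $\nabla F(x)$ is within $\xi$ of some $y\in P$ with $\nabla F(x)\cdot(y-x)\ge-O(\xi)$. The inequality above then gives $\|y-x\|=O(\sqrt\xi)$.

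So balls of radius $O(\sqrt\xi)$ around the vert  of $Q$ cover the patch. Hence $\xi=\Omega(\nu^{-2/(d-2)})$.

**Step 4: Amplification.** Some unit vector has minima over $P$ and $Q$ that differ by $\xi$. Scaling and shifting it gives $c\in[\frac14,\frac34]^D$ with
$$\min_Pc\cdot p=\tfrac12,\qquad b:=\min_Qc\cdot p=\tfrac12\pm\tfrac\xi8 .$$

Let $m=\lceil n/2\rceil$, and take positions $0,\dots,2m$. The endpoints are absorbing, with rewards $0$ and $1$ respectively. Each of the $2m-1\le n$ other positions uses a copy of $P$. Its outcome $i$ leads to an auxiliary state that moves one position up with probability $c_i$, and down otherwise.

It is optimal for the environment to minimize the probability of moving up. By the gambler's ruin formula, the value at position $m$ is $\frac12$ with $P$, and $1/\big(1+((1-b)/b)^m\big)$ with $Q$. These differ by at least $\frac12\tanh(m\xi/4)$.

An error of at most $\varepsilon\le\frac14$ therefore forces $\xi=O(\varepsilon/n)$. By Step 3, $\nu=\Omega\big((n/\varepsilon)^{(d-2)/2}\big)$. ∎
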